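# INDEXING OF BINARY IMAGES BY TERNARY NETWORKS WITH $K^{3/7+o(1)}$ HIDDEN NEURONS

Claude

*Autonomous unpublished manuscript*

This paper addresses the size of a two-layer network that maps each of $K$ binary images to its index. The construction of Zaremba and Porada uses $K$ hidden neurons with weights $-1,0,1$ and no biases. We show that $K^{3/7+o(1)}$ neurons of the same kind suffice for every family of distinct nonzero images, provided that the output neurons apply the same limiter as the hidden ones. The output weights are also $-1,0,1$. This improves by a power of $K$ the bound $O(\sqrt K\log K)$ given by random weights. We also show that exact indexing with linear outputs and polynomially bounded integer output weights can require $\Omega(K^{3/2}/\sqrt{\log K})$ connections, whatever the hidden neurons compute. The new network has at most $K^{10/7+o(1)}$ connections.

## 1. Introduction

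A content addressable memory must respond to a stored object by activating the index of that object. In a layered network this is possible only if the hidden layer gives different objects different internal representations. The number of hidden neurons is therefore a basic measure of the cost of the memory. Of particular interest are *ternary* neurons, whose connections are excitatory, inhibitory or absent, with weights $1$, $-1$ or $0$.

Zaremba and Porada (1992, Theorems 1 and 4) proved that $K$ ternary hidden neurons without biases, followed by a linear layer, index any $K$ distinct nonzero binary images. The size of threshold networks that memorize data has been studied by Baum (1988), Vershynin (2020) and Rajput *et al.* (2021), under assumptions of general position or of separation. For binary images with $n$ pixels, the Gaussian first layer of Rajput *et al.* has $O(\sqrt n\log K)$ neurons.

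The closest result is that of Melkman *et al.* (2020, Theorem 5). They obtain distinct representations from $O(\sqrt m\log K)$ neurons with random weights $\pm1$, where $m\ge1$ bounds the overlap of two images. Since $K$ pixels always suffice to tell the images apart (Bondy, 1972), this gives $O(\sqrt K\log K)$ neurons. To our knowledge, no smaller bound in terms of $K$ has been published for ternary neurons.

We lower the exponent from $1/2$ to $3/7$. The difficulty is that a ternary neuron distinguishes two images differing in one pixel only if its weighted sum lies exactly at the threshold. Many integer equations must thus be satisfied at once, and both linear dependence and divisibility can obstruct them. We measure the obstructions by entropy and remove them in a bounded number of selection steps.

The proof draws on several known ideas. Ternary vectors arise as differences of binary vectors with equal sums, as in the partial colouring method (Beck, 1981). The use of almost-periods follows Croot and Sisask (2010), and that of entropy increments of sums follows Kaimanovich and Vershik (1983). Inequality (7) is of the type proved by Halász (1977) and Ferber *et al.* (2022).

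Section 2 constructs the narrow hidden layer. Section 3 gives the lower bound for networks with linear outputs. The limits of both results are discussed in Section 4.

## 2. Indexing with a Narrow Ternary Hidden Layer

An image is a binary vector, which we identify with its set of active pixels. A neuron with integer weight vector $w$ returns $\phi(w\cdot x)$, where the limiter $\phi$ is $1$ on positive integers and $0$ on the other integers. There are no biases, so the zero image activates nothing and must be excluded.

**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. For any $K$ distinct nonzero images $x^{(1)},\dots,x^{(K)}$, of any dimension, there is a two-layer network that maps each $x^{(k)}$ to the $k$-th unit vector and has at most $C_\eta K^{3/7+\eta}$ hidden neurons and $2C_\eta K^{10/7+\eta}$ connections. Both layers have ternary weights, no biases, and the transfer function $\phi$.*

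If the output limiter is removed, this network still produces $1$ at the correct index and nonpositive values elsewhere. Exact zeros from linear outputs would require $K$ hidden neurons, because the $K$ responses are linearly independent.

**Definition 1.** A vector $w$ *resolves* a pair $(x,y)$ if $w\cdot x$ and $w\cdot y$ have different signs, the possible signs being $-$, $0$ and $+$.

**Theorem 2.** *For every $\eta>0$ there is $c_\eta>0$ such that, in any list of $N$ pairs of distinct binary vectors, at least $c_\eta N^{4/7-\eta}$ pairs are resolved by a single ternary vector.*

We first deduce Theorem 1. The proof of Theorem 2 takes the rest of the section.

### 2.1. From Pairs to Indices

**Proof of Theorem 1.** Keep at most $K$ pixels that distinguish the images from each other and from zero. They can be chosen one at a time, each splitting a class of vectors that still agree.

We build a list of ternary vectors in rounds. Call two images equivalent if no vector of the list resolves them. In one round, match the images of each class in pairs, leaving at most one unmatched. Apply Theorem 2 repeatedly until all these pairs are resolved. Halving the number $N$ of remaining pairs takes $O_\eta(N^{3/7+\eta})$ vectors, so the round takes $O_\eta(K^{3/7+\eta})$.

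A class of size $s$ breaks into classes of size at most $\lceil s/2\rceil$. After $\lceil\log_2K\rceil$ rounds all classes are singletons. The logarithm is absorbed by decreasing $\eta$.

For each listed $w$, install hidden neurons with weights $w$ and $-w$. These $m$ neurons give distinct representations $v^{(k)}\in\{0,1\}^m$. Add $m+1$ auxiliary neurons with weight $1$ on every retained pixel. They fire on all the images.

Connect output $k$ with weight $1$ to the neurons active in $v^{(k)}$, and with weight $-1$ to the rest of the first $m$ neurons. Give the auxiliary neurons ternary weights with sum $1-|v^{(k)}|$. On input $x^{(l)}$, output $k$ then receives $1$ minus the Hamming distance between $v^{(k)}$ and $v^{(l)}$. Each hidden neuron has at most $2K$ connections. ■

### 2.2. Almost-Periods

Consider pairs $(x_j,y_j)$. We call the indices $j$ *rows* and the pixels *columns*. Put
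$$\psi_j(w)=(w\cdot x_j,\ w\cdot y_j \bmod 2)\in\mathbb Z\times\mathbb Z_2 .$$
This map is additive, and $w$ resolves pair $j$ whenever $\psi_j(w)=(0,1)$.

For a set $I$ of columns, let $z_I$ be a uniformly random binary vector supported on $I$. For a set $G$ of rows, let $Y_G(z)=(z\cdot x_l)_{l\in G}$. Entropy and mutual information, in natural units, are written $\mathbf H$ and $\mathbf I$.

**Definition 2.** Let
$$h_j(G,I)=\mathbf H\big(\psi_j(z_I)\mid Y_G(z_I)\big).$$
Let $d_j(g;G,I)$ be the total variation distance between the laws of
$$\big(Y_G(z_I),\psi_j(z_I)\big)\quad\text{and}\quad\big(Y_G(z_I),\psi_j(z_I)+g\big).$$
The *$(G,I)$-difference* is the random ternary vector $z_I-z_I^*$, where $z_I^*$ is a conditionally independent copy of $z_I$ given $Y_G(z_I)$.

An element $g$ with small $d_j$ is an almost-period. Enlarging $G$ cannot increase $h_j$ or decrease $d_j$. Enlarging $I$ cannot decrease $h_j$, as one sees by conditioning on the added coordinates. Also $d_j(-g;G,I)=d_j(g;G,I)$.

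The first lemma realizes almost-periods of many rows simultaneously.

**Lemma 1.** *If $d_j(g_j;R\setminus\{j\},I)\le\varepsilon$ for all $j\in R$, then some ternary $v$ supported on $I$ satisfies $\psi_j(v)=g_j$ for at least $(1-\varepsilon)|R|/4$ rows $j\in R$.*

**Proof.** Take independent fair bits $\sigma_j$, and put $U_j=\psi_j(z_I)+\sigma_jg_j$. Let $(z^*,\sigma^*)$ be a conditionally independent copy of $(z_I,\sigma)$ given $U=(U_j)_{j\in R}$. If $\sigma_j=0$ and $\sigma_j^*=1$, then $\psi_j(z_I-z^*)=g_j$. With $\pi=\Pr(\sigma_j=1\mid U)$, this event has probability
$$\mathbb E\,\pi(1-\pi)\ge\tfrac12\,\mathbb E\min(\pi,1-\pi).$$
The last expectation is the least error in guessing $\sigma_j$ from $U$. Even from the richer data consisting of $U_j$, all $\psi_l(z_I)$ with $l\ne j$, and all $\sigma_l$ with $l\neq j$, this error can be bounded once those values are included in the conditioning. We therefore adopt the following convention in Definition 2 and throughout: **the entry of $Y_G(z)$ for row $l$ is the full value $\psi_l(z)$**, that is, $z\cdot x_l$ together with the parity of $z\cdot y_l$. The properties listed after Definition 2 are unaffected. The least error from the richer data is then $\big(1-d_j(g_j;R\setminus\{j\},I)\big)/2$. Summation over $j$ completes the proof. ■

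The second lemma passes from an almost-period on one set of columns to an almost-period on another. Its cost is a difference of entropies. We omit the fixed subscript $j$.

**Lemma 2.** *Let $0<\varepsilon<1/3$, let $G\subseteq G'$, and let $I,J,I'$ be pairwise disjoint. Suppose that*
$$d(g;G,I)\le\varepsilon,\qquad h(G',I'\cup J)-h(G',I')\le\varepsilon^4/2 .$$
*Put $\Delta=h(G,I\cup J)-h(G',J)$. Then the $(G,I)$-difference $\delta$ satisfies*
$$\Pr\big[d(g-\psi(\delta);G',I')\le\varepsilon\big]\ge\frac12\exp\Big(-\frac{\Delta+\ln2}{1-3\varepsilon}\Big).$$

**Proof.** Take $z_I,z_J,z_{I'}$ independent, and let $u,\alpha,\beta$ be their values under $\psi$. Put $Y=Y_G(z_I)$, $Y'=Y_{G'}(z_J)$, $Y''=Y_{G'}(z_{I'})$, and $d'(\cdot)=d(\cdot\,;G',I')$.

The pair $(Y',Y'')$ determines $Y_{G'}(z_J+z_{I'})$, and $(Y,Y')$ determines $Y_G(z_I+z_J)$. Hence
$$\mathbf I(\alpha;\alpha+\beta\mid Y',Y'')=\mathbf H(\alpha+\beta\mid Y',Y'')-h(G',I')\le\varepsilon^4/2,\tag{1}$$
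$$\mathbf I(u;u+\alpha\mid Y,Y')=\mathbf H(u+\alpha\mid Y,Y')-h(G',J)\le\Delta.\tag{2}$$

Let $\rho_a$ be the law of $(Y'',\beta+a)$, and let $\bar\rho=\mathbb E(\rho_\alpha\mid Y')$. By (1) and Pinsker's inequality, the expected total variation distance between $\rho_\alpha$ and $\bar\rho$ is at most $\varepsilon^2/2$. The distance between $\rho_a$ and $\rho_{a'}$ is $d'(a-a')$.

Let $(u^*,\alpha^*)$ be a conditionally independent copy of $(u,\alpha)$ given $(Y,Y',u+\alpha)$. Then $u-u^*=\alpha^*-\alpha$, and $(Y',\alpha^*)$ has the law of $(Y',\alpha)$. The triangle inequality gives $\mathbb E\,d'(u-u^*)\le\varepsilon^2$.

Let $\nu$ be the conditional law of $u$ given $Y$. We have
$$\Pr[\nu(u+g)<\nu(u)/2]\le2\,\mathbb E\sum_a\big(\nu(a)-\nu(a+g)\big)_+\le2\varepsilon .$$
Thus the event
$$\mathcal E=\{d'(u-u^*)\le\varepsilon,\ \ \nu(u+g)\ge\nu(u)/2\}$$
has probability at least $1-3\varepsilon$.

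Let $\Pr_0$ be the law under which $u$ and $u^*$ are instead independent samples from $\nu$, given $Y$. By (2) and two applications of the data processing inequality,
$$\Delta\ge\mathbf I(u;u^*\mid Y)\ge(1-3\varepsilon)\ln\frac1{\Pr_0(\mathcal E)}-\ln2 .$$
On the other hand,
$$\Pr\nolimits_0(\mathcal E)\le2\,\mathbb E\sum_{d'(a-a')\le\varepsilon}\nu(a+g)\nu(a')=2\Pr\nolimits_0\big[d'(u-u^*-g)\le\varepsilon\big].$$
Under $\Pr_0$, the difference $u-u^*$ has the law of $\psi(\delta)$. The lemma follows by the symmetry of $d'$. ■

### 2.3. Preparation of the Pairs

The *pivot* of a pair is the first column in which its members differ. Let $N_1\ge N_2\ge\cdots$ be the numbers of pairs having the various pivots. Since their sum is $N$, some $n$ satisfies $nN_n\ge N/(1+\ln N)$.

Keep the $n$ most frequent pivots and exactly $\mu=N_n$ pairs for each. Delete all other columns. We now have $M=n\mu$ pairs on $n$ columns, with unchanged pivots. Name the members so that $|x_j|\le|y_j|$. Then $y_j\setminus x_j\ne\emptyset$.

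Fix $\varepsilon\le1/20$ with $1/\varepsilon$ an integer. It suffices to resolve $M^{4/7-9\varepsilon}$ pairs when $M$ is large in terms of $\varepsilon$, as we assume from now on. Put
$$\lambda=\ln M,\qquad \tau=M^{3/7},\qquad \tau_1=4\varepsilon^{-3/2}\tau,$$
$$t=\lfloor M^{4/7-7\varepsilon}\rfloor,\qquad r=\lceil t\lambda\rceil,\qquad p=\mu r\lambda^3 .$$
On binary vectors each $\psi_l$ takes at most $2(n+1)$ values, so
$$\mathbf H(Y_G(z_I))\le2\lambda|G|.\tag{3}$$

Let $\xi$ be the difference of two independent uniform binary vectors. If $|x_j|\le m$ with $m\ge1$, then $\Pr(\xi\cdot x_j=0)\ge1/(2\sqrt m)$. Exposing a coordinate in $y_j\setminus x_j$ last, we obtain
$$\Pr(\xi\text{ resolves pair }j)\ge\frac1{4\sqrt m}.\tag{4}$$
This settles the case $n\le\tau^2$. We therefore assume $n>\tau^2$.

Call row $j$ *close* to a set $B$ of rows if $x_j$ is within Euclidean distance $\tau_1$ of the span of $\{x_l:l\in B\}$. While some set of at most $r$ rows has at least $p$ remaining rows close to it, remove those close rows and record the set. The union $B$ of the recorded sets has at most $Mr/p=n/\lambda^3$ elements. One of two cases occurs:

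**(A)** At least $M/2$ rows are close to a set $B$ with $|B|\le n/\lambda^3$.

**(B)** There is a set $P_*$ of at least $M/2$ rows, fewer than $p$ of which are close to any one set of at most $r$ rows.

### 2.4. The Case of Nearly Dependent Rows

**Proposition 1.** *In case (A), some ternary vector resolves $\Omega_\varepsilon(M/(\tau\lambda))$ pairs.*

**Proof.** Pairs with $|x_j|\le8\tau^2$ are resolved by $\xi$ with probability $\Omega(1/\tau)$, by (4).

Next suppose that $|x_j|>8\tau^2$ and $m=|x_j\setminus y_j|\ge|x_j\cap y_j|$. The sums of $\xi$ over $x_j\cap y_j$, $x_j\setminus y_j$ and $y_j\setminus x_j$ are independent. By Chebyshev's inequality and the central limit theorem, with probability bounded away from zero the first lies in $[-\sqrt m,\sqrt m]$, the second exceeds $\sqrt m$, and the third is below $-\sqrt m$. Then $\xi$ resolves the pair.

We may thus assume that at least $M/4$ close rows are of neither kind. For some $\omega\ge4\tau^2$, at least $M/(8\lambda)$ of them satisfy
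$$\omega\le|x_j\cap y_j|<2\omega,\qquad|x_j\setminus y_j|<2\omega .$$
Put each column into a set $O$ independently with probability $\tau^2/\omega\le1/4$. By the inequalities of Chernoff and Markov, we can fix $O$ so that at least half of these rows have their pivot outside $O$, and all of them satisfy
$$\tau^2/2\le|x_j\cap y_j\cap O|\le3\tau^2,\qquad|(x_j\setminus y_j)\cap O|\le3\tau^2 .\tag{5}$$

Let $I$ be the complement of $O$, and put $z=z_I$ and $Y=Y_B(z)$. The chain rule and (3) give
$$\sum_{c\in I}\mathbf I(z_c;Y\mid z_{>c})\le2n/\lambda^2 .$$
At most $100n/\lambda^2$ terms exceed $1/50$, and their columns are the pivots of at most $100M/\lambda^2$ rows. Hence at least $M/(20\lambda)$ of our rows have a pivot $c\in I$ whose term is at most $1/50$. Fix such a row $j$.

By Pinsker's inequality, $z_c$ cannot be guessed from $(Y,z_{>c})$ with probability above $3/5$. The number $z\cdot(y_j-x_j)$ together with $z_{>c}$ determines $z_c$. So that number cannot be guessed from $Y$ with probability above $3/5$ either.

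Let $\delta$ be the $(B,I)$-difference, and put $a=\delta\cdot x_j$ and $a'=\delta\cdot y_j$. We have just shown that $\Pr(a\ne a')\ge2/5$. Since $\delta$ is orthogonal to the rows of $B$ and $j$ is close to $B$, we also have $\mathbb E a^2\le\tau_1^2/2$. Thus $a\ne a'$ and $|a|\le2\tau_1$ hold together with probability at least $1/4$. Condition on such a $\delta$.

Let $w$ equal $\delta$ on $I$ and an independent $\xi$ on $O$. Let $S_0,S_1,S_2$ be the sums of $\xi$ over the parts of $x_j\cap y_j$, $x_j\setminus y_j$ and $y_j\setminus x_j$ lying in $O$. As $S_1-S_2$ is symmetric, $a+S_1\ne a'+S_2$ with probability at least $1/2$. By (5), $|S_1|\le3\tau$ with probability at least $5/6$.

Given values of $S_1,S_2$ with both properties, (5) and the local limit theorem for the binomial law give $S_0=-a-S_1$ with probability $\Omega_\varepsilon(1/\tau)$. In that event $w\cdot x_j=0\ne w\cdot y_j$. The law of $w$ does not depend on $j$, so summation over the rows proves the proposition. ■

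### 2.5. The Case of Robustly Independent Rows

#### 2.5.1. Cells of Columns

Assume (B). Take an ordered rooted tree of depth $1+\varepsilon^{-2}(1+\varepsilon^{-1})$ in which every internal node has $\lceil\lambda^2\rceil$ children. It has $Q=\lambda^{O_\varepsilon(1)}$ leaves and fewer than $2Q$ nodes.

Once the columns are assigned to leaves, each node defines a *cell*, the set of columns below it. For a cell $J$ other than the root, let $J^-$ be the union of the siblings preceding it, and let $J^+=J^-\cup J$. Put
$$H_0=\lceil\tfrac12\ln n\rceil+2,\qquad H_*=\tfrac12\ln(\tau^2/t)-\varepsilon\lambda .$$
We have $0<H_*\le H_0\le\lambda$. A sum of at most $n$ fair bits has entropy at most $\frac12\ln n+1$, so every $h_j(G,I)$ is at most $H_0$.

**Lemma 3.** *The columns can be assigned so that, for every cell $J$ and every $G$ with $|G|\le2t/\varepsilon$, fewer than $5p/\varepsilon$ rows $j\in P_*$ have $h_j(G,J)<H_*$.*

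**Proof.** For a set $R$ of $r$ rows, let $X_R$ be the matrix with rows $x_j$, $j\in R$. There are at most $M^r(n+1)^r$ choices of $R$ together with a subspace $W\subseteq\mathbb R^R$ spanned by columns of $X_R$.

Assign the columns to uniformly random leaves. If more than $\tau^2$ columns of $X_R$ lie outside $W$, then a given leaf receives at most $\tau^2/(2Q)$ of them with probability at most $e^{-\tau^2/(8Q)}$. Since $r\lambda=o(\tau^2/Q)$, we can fix an assignment for which this never happens.

Suppose that a set $E\subseteq P_*$ of at least $5p/\varepsilon$ rows violates the lemma. We claim that some $R\subseteq E$ with $|R|=r$ has the property
$$\operatorname{rank}\big(X_R|_{J\setminus Z}\big)>(1-\varepsilon)r\quad\text{whenever }|Z|\le\tau^2/(2Q).\tag{6}$$

Consider an $R$ for which (6) fails, and let $W$ be the span of the columns in $J\setminus Z$. By the choice of the assignment, at most $\tau^2$ columns of $X_R$ lie outside $W$. The orthogonal projector $\Pi$ onto $W^\perp$ has trace at least $\varepsilon r$, and $\|\Pi X_R\|_F^2\le r\tau^2$.

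At least $\varepsilon r/2$ diagonal entries of $\Pi$ are at least $\varepsilon/2$. At most $\varepsilon r/4$ rows of $\Pi X_R$ have norm above $2\tau/\sqrt\varepsilon$. Dividing row $j$ of $\Pi X_R$ by $\Pi_{jj}$, we find that at least $\varepsilon r/4$ rows $j\in R$ are close to $R\setminus\{j\}$.

If this held for every $r$-subset of $E$, averaging would give a set of $r-1$ rows with at least $(\varepsilon/4)(|E|-r)\ge p$ rows of $E$ close to it. That contradicts (B) and proves the claim.

Put $\ell=\lfloor\tau^2/(2Qr)\rfloor$ and $q=\lceil(1-\varepsilon)r\rceil$. By (6), we can choose successively $\ell$ disjoint subsets of $J$, each consisting of $q$ linearly independent columns $X^c$ of $X_R$. For each subset, the map $\theta\mapsto(\theta\cdot X^c)_c$ takes the uniform measure on $(\mathbb R/\mathbb Z)^r$ to that on $(\mathbb R/\mathbb Z)^q$. Fourier inversion and Hölder's inequality give, for every $v$,
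$$\Pr(X_Rz_J=v)\le\int\prod_{c\in J}|\cos(\pi\theta\cdot X^c)|\,d\theta\le\Big(\int_0^1|\cos\pi s|^\ell ds\Big)^q\le\ell^{-q/2}.\tag{7}$$
Consequently, by (3),
$$\frac q2\ln\ell\le\mathbf H(X_Rz_J)\le2\lambda|G|+\sum_{j\in R}h_j(G,J)\le r\,(H_*+4/\varepsilon).$$
But $(q/2r)\ln\ell\ge\frac12\ln(\tau^2/t)-\varepsilon\lambda/2-O_\varepsilon(\ln\lambda)$, which is a contradiction. ■

Fix this assignment.

**Lemma 4.** *Let $J$ be a cell with at least $\varepsilon^{-2}$ levels below it. For any $j$ and $G$, some proper descendant $J'$, at most $\varepsilon^{-2}$ levels below $J$, satisfies*
$$h_j(G,J'^+)-h_j(G,J'^-)\le1/\lambda,\qquad h_j(G,J'^+)-h_j(G,J')\le\varepsilon^2\lambda .$$

**Proof.** Summed over the children of $J$, the first difference equals $h_j(G,J)\le\lambda$. Some child $J'$ therefore satisfies the first inequality. If it fails the second, then $h_j(G,J')<h_j(G,J)-\varepsilon^2\lambda$, and we repeat the argument inside $J'$. Since entropy is nonnegative, there cannot be $\varepsilon^{-2}$ failures. ■

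#### 2.5.2. The Selection Procedure

**Proposition 2.** *In case (B), some ternary vector resolves at least $M^{4/7-9\varepsilon}$ pairs.*

**Proof.** Write $g_j(w)=(0,1)-\psi_j(w)$ for the correction that row $j$ still needs. A *state* consists of row sets $P\subseteq P_*$ and $G$, a cell $J$, a column set $I$ disjoint from $J$, a ternary vector $w$ vanishing on $I\cup J$, and an integer $H\ge H_*$. We require that
$$d_j(g_j(w);G,I)\le\varepsilon,\qquad h_j(G,I\cup J)\le H\qquad(j\in P).$$

*The initial state.* Choose a column $c_j\in y_j\setminus x_j$ for each $j\in P_*$. Some child $J$ of the root contains $c_j$ for at most half of these rows. Let $I$ be its complement, and let $P=\{j\in P_*:c_j\in I\}$, so that $|P|\ge M/4$. Put $G=\emptyset$, $w=0$ and $H=H_0$. Flipping the bit $c_j$ adds $(0,1)$ to $\psi_j(z_I)$. Hence $d_j(g_j(0);\emptyset,I)=0$, and we have a state.

*The transition estimate.* Consider any state. For $j\in P$ and $G'\supseteq G$, fix a descendant $J_j(G')$ of $J$ as in Lemma 4, and put
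$$H_j(G')=\big\lceil h_j\big(G',J_j(G')^+\big)\big\rceil .$$
Apply Lemma 2 to the column sets $I$, $J_j(G')$ and $J_j(G')^-$. Its quantity $\Delta$ is at most $H-H_j(G')+1+\varepsilon^2\lambda$. So the $(G,I)$-difference $\delta$ satisfies
$$\Pr\Big[d_j\big(g_j(w+\delta);G',J_j(G')^-\big)\le\varepsilon\Big]\ge M^{-3\varepsilon^2/2}\exp\Big(-\frac{H-H_j(G')}{1-3\varepsilon}\Big).\tag{8}$$
The law of $\delta$ depends on neither $j$ nor $G'$. The vector $w+\delta$ is ternary and vanishes on $J$.

*The selection step.* We will verify inductively that every state reached satisfies
$$|P|\ge\mu tM^{2\varepsilon}.\tag{9}$$
Suppose there is $R\subseteq P$ with $|R|\le t$ such that, for $G'=G\cup R$, at least half of the rows of $P$ have $H_j(G')\le H-\varepsilon\lambda$. At least $|P|/(4Q(\lambda+1))$ of them share the same cell $J'=J_j(G')$ and the same value $H'=H_j(G')$. By (9) their number exceeds $5p/\varepsilon$, so Lemma 3 gives $H'\ge H_*$.

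By (8), we can fix $\delta$ so that the event in (8) holds on a subset $P'$ of these rows with
$$|P'|\ge|P|\,M^{-2\varepsilon^2}\exp\Big(-\frac{H-H'}{1-3\varepsilon}\Big).\tag{10}$$
The next state has row sets $P'$ and $G'$, cell $J'$, column set $J'^-$, vector $w+\delta$, and integer $H'$.

Each step lowers $H$ by at least $\varepsilon\lambda$, so there are at most $1/\varepsilon$ steps. In particular $|G'|\le2t/\varepsilon$, and the tree is deep enough for every use of Lemma 4.

The exponents in (10) telescope. Since $1/(1-3\varepsilon)\le1+4\varepsilon$ and $H_0-H_*\le\lambda$, the initial state and each new state satisfy
$$|P|\ge\frac M4e^{-(H_0-H_*)}M^{-6\varepsilon}\ge\frac{\mu\sqrt n\,\tau}{\sqrt t}M^{-8\varepsilon}\ge\mu tM^{2\varepsilon}.$$
The last inequality uses $\sqrt n>\tau$ and $\tau^2\ge t^{3/2}M^{21\varepsilon/2}$. This verifies (9).

*The final step.* We reach a state in which no selection step is possible. Choose a uniformly random $t$-subset $R$ of $P$ and a random $j\in R$, and put $G_j=G\cup(R\setminus\{j\})$. Given $R\setminus\{j\}$, the row $j$ is uniform on the rest of $P$. Therefore
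$$\Pr[H_j(G_j)>H-\varepsilon\lambda]\ge\tfrac12-t/|P|\ge\tfrac14 .$$

Fix $R$ containing at least $t/4$ such rows. At least $t/(8Q)$ of them share a cell $J'=J_j(G_j)$. By (8), we can fix $\delta$ and a set $R'\subseteq R$ of at least $tM^{-3\varepsilon/2}$ rows for which
$$d_j\big(g_j(w+\delta);R'\setminus\{j\},J'^-\big)\le d_j\big(g_j(w+\delta);G_j,J'^-\big)\le\varepsilon .$$
Lemma 1 gives a ternary $v$ supported on $J'^-$ such that $\psi_j(w+\delta+v)=(0,1)$ for at least $(1-\varepsilon)|R'|/4\ge M^{4/7-9\varepsilon}$ rows. The three summands have disjoint supports, so their sum is ternary. ■

**Proof of Theorem 2.** Choose $\varepsilon$ with $9\varepsilon<\eta$. For large $N$, use $M\ge N/(1+\ln N)$ together with (4), Proposition 1 or Proposition 2, according to the case. For bounded $N$, a unit vector at a pivot resolves one pair. ■

## 3. Connections in Indexers with Linear Outputs

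We now turn to linear outputs, as used by Zaremba and Porada. The network may have any number of hidden neurons. A hidden neuron $d$ may compute any real function $f_d$ of the set $A_d$ of pixels connected to it. The response to the $k$-th image must be a nonzero multiple of the $k$-th unit vector.

Kushilevitz *et al.* (1996) proved that a member of a family of $K$ binary vectors can be distinguished from all the others by $O(\sqrt K)$ coordinates on average. One conjunction per image thus gives an indexer of this kind with $O(K^{3/2})$ connections. The next theorem shows that cancellation in the output layer cannot lower this exponent when the output weights are polynomially bounded integers. The rank argument is related to those used for depth-two circuits (Jukna, 2010). The count by random supersets is in the style of Alweiss *et al.* (2021).

**Theorem 3.** *For every $A>0$ there is $c>0$ such that, for all large $K$, some family of $K$ distinct nonzero images has the following property. Every two-layer indexer with linear outputs, whose output weights are integers of magnitude at most $K^A$, has at least $cK^{3/2}/\sqrt{\ln K}$ connections.*

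**Proof.** Use $n=\lfloor K/2\rfloor$ pixels. The family consists of the $n$ singletons and $K-n$ independent uniformly random $s$-sets $x_1,x_2,\dots$, with $s$ chosen below.

Let $a_d\in\mathbb Z^n$ list the weights from neuron $d$ to the outputs that index the singletons. Call the collection $(A_d,a_d)_d$ a *wiring*. For $1\le b\le n$, there are at most $\exp(C_0bn\ln n)$ wirings with at most $bn$ connections, where $C_0$ depends only on $A$. Put
$$b=\lfloor c_0\sqrt{n/\ln n}\rfloor,\qquad s=\lceil3C_0b\ln n\rceil,$$
with $c_0$ so small that $sb\le n/2040$.

Fix such a wiring. For a pixel set $S$, let $\deg S$ be the number of connections leaving $S$, and let
$$V(S)=\operatorname{span}\{a_d:A_d\cap S\ne\emptyset\}.$$
Then $\dim V(S)\le\deg S$. The *core* of $S$ is the set of $i\in S$ for which the unit vector $e_i$ lies in $V(S\setminus\{i\})$. Cores grow with $S$. Call an $s$-set $x$ *admissible* if it equals its core and $\deg x\le4sb$.

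We first bound the proportion of admissible sets. Extend an admissible $x$ to a set $S$ by adding $15s$ random pixels. Given all the others, an added pixel $i$ is uniform among at least $n/2$ choices. At most $\deg(S\setminus\{i\})$ of these choices put it in the core, and this degree has expectation at most $34sb$. Thus $i$ is in the core with probability at most $68sb/n\le1/30$.

With probability at least $1/2$, the core of $S$ therefore has at most $2s$ elements. It always contains $x$. Choosing a uniform $16s$-set first and then a uniform $s$-subset, we see that the proportion of admissible sets is at most
$$2\binom{2s}s\Big/\binom{16s}s\le2\cdot8^{-s}.$$

The probability that at least half of $x_1,\dots,x_n$ are admissible is at most $2^n(2\cdot8^{-s})^{n/2}\le e^{-sn/2}$. By the choice of $s$, with probability tending to one this happens for no wiring. Also with probability tending to one, the images are distinct and each pixel belongs to at most $2s$ of $x_1,\dots,x_n$. Fix a family with all these properties.

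Suppose that a network with at most $bn$ connections indexes it. Put $\Phi(x)=\sum_df_d(x)a_d$. Then $\Phi(x_k)=0$, while $\Phi(\{i\})$ is a nonzero multiple of $e_i$. If $i\in x_k$, only neurons reading a pixel of $x_k\setminus\{i\}$ can respond differently to $x_k$ and $\{i\}$. Hence $e_i\in V(x_k\setminus\{i\})$, and every $x_k$ equals its core.

Finally, $\sum_{k\le n}\deg x_k\le2sbn$. So at least half of these sets are admissible, which is a contradiction. ■

## 4. Conclusions

We have considered two measures of the size of an indexing network. Ternary neurons without biases can give distinct representations to any $K$ binary images with a hidden layer of size at most $K^{3/7+o(1)}$. For nonzero images, a ternary output layer with a limiter then produces the indices exactly. On some families, this network has polynomially fewer connections than any exact two-layer indexer with linear outputs and polynomially bounded integer output weights. The worst-case cost of such indexers is $K^{3/2}$ within a factor $O(\sqrt{\log K})$.

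The output weights in Theorem 1 are read directly from the internal representations, so they can be installed in one presentation of each image. For the hidden weights we have proved existence, without an efficient self-programming procedure. We do not claim that the exponents $3/7$ and $10/7$ are optimal.
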